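# Anytime Detection of Non-Equilibrium Play in Random Two-Action Games: A Sharp Threshold and the Exponential Cost of Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer of a repeated game can test for Nash equilibrium by betting against it round by round, as proposed by Gauthier, Bach and Jordan (2026). We determine how much faster detection can be in a typical large game. The game has $n$ players, two actions each, and i.i.d. Gaussian payoffs. Play is i.i.d. from a product profile chosen independently of the payoffs, the significance level is fixed, and $n\to\infty$. For a uniformly random profile, we show that every monitor based on a test supermartingale needs $e^{\Omega(n)}$ rounds, even if it knows both the game and the profile. In contrast, an explicit anytime-valid monitor that knows only the payoff table rejects within $(1+o(1))\,n/\log n$ rounds with high probability. This is optimal, including the constant: after $(1-\varepsilon)\,n/\log n$ rounds, no valid monitor has asymptotic power above its level. Both lower bounds follow by showing that a mixture of exact Nash equilibria can imitate play that ignores the payoffs.

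## 1. Introduction

Nash equilibrium is a standard benchmark for the behavior of interacting agents. To check the benchmark against data, an observer has to decide whether the actions seen so far could have come from *some* equilibrium of the game. Agents may, for example, keep using old strategies after their payoffs have changed, and the observer would like to notice this quickly.

Existing tests look for a profitable deviation. Babichenko, Barman and Peretz (2017) do so with a fixed sample. Gauthier, Bach and Jordan (2026), henceforth GBJ, do so sequentially, by placing a bet on each deviation and tracking the resulting test supermartingales. If the best deviation gains $\eta$, both guarantees are of order $\eta^{-2}$ rounds, up to logarithmic factors.

These guarantees leave open how hard the problem is for a given game. When many players randomize in a game with random payoffs, each expected payoff averages exponentially many entries. The gain $\eta$ is then exponentially small, even if the players pay no attention to the game. We ask whether the resulting delay is caused by the testing problem or by the method.

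We answer this for two-action games with Gaussian payoffs and sufficiently mixed profiles chosen independently of the payoffs. First, better bets cannot remove the delay. One round of such play is exponentially close to a mixture of exact equilibria, so every test supermartingale is exponentially slow. Second, a monitor that pools rounds and reads the whole payoff table needs only $(2+o(1))K(p)/\log n$ rounds, where $K(p)\le n$ is an explicit function of the profile $p$. Third, this time is optimal to first order when $p$ is drawn uniformly from any box with sides bounded below. For a uniformly random profile it equals $(1+o(1))\,n/\log n$.

To our knowledge, neither the optimal detection time in random games nor this separation was previously known. The proofs start from McLennan's (2005) formula for the expected number of equilibria. They add an estimate of the correlations between equilibria that is precise enough to locate the threshold. Appendix A discusses further related work.

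## 2. Monitoring Random Games by Betting

**Notation and setup.** There are $n$ players, each with action set $\{0,1\}$. In the *random game*, the $n2^n$ payoffs $u_i(\mathbf a)$ are i.i.d. $\mathcal N(\frac12,\frac1{2n^2})$. The scaling does not affect the equilibria. It ensures that all payoffs lie in $[0,1]$, as GBJ assume, with probability $1-e^{-\Omega(n^2)}$. The differences
$$g_i(a_{-i}):=n\,\big(u_i(1,a_{-i})-u_i(0,a_{-i})\big)$$
are i.i.d. standard Gaussian.

Under a *profile* $p\in[0,1]^n$, each player $i$ independently chooses action 1 with probability $p_i$. We write $\mathbb P_p$ for i.i.d. play from $p$, and $\mathbb P_p^t$ for the law of its first $t$ rounds. Logarithms are natural.

**Definition 2.1 (Mixed profile).** For $\delta\in(0,1)$, a profile is *$\delta$-mixed* if $\prod_i p_i(1-p_i)\ge\delta^n$.

In a $\delta$-mixed profile, at least $n/2$ players have $p_i(1-p_i)\ge\delta^2$. A uniformly random profile is $\frac18$-mixed with probability tending to one, because $\int_0^1\log(x(1-x))\,dx=-2$.

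**Hypothesis testing.** The null hypothesis is that play is i.i.d. from some Nash equilibrium. A *monitor* is a possibly randomized stopping time $\tau$ at which an alarm is raised. It may depend on the game. It has *level $\alpha$ for a game* if $\mathbb P_\sigma(\tau<\infty)\le\alpha$ for every Nash equilibrium $\sigma$ of that game.

The alternatives we consider are $\delta$-mixed profiles chosen independently of the payoffs. Almost surely, such a profile is not an equilibrium.

### 2.1 Sequential testing with supermartingales

**Definition 2.2 (Betting monitor).** A *test supermartingale* is a nonnegative process $M_t=M_t(\mathbf a_1,\dots,\mathbf a_t)$ with $M_0=1$ that is a supermartingale in the filtration of play, under $\mathbb P_\sigma$ for every Nash equilibrium $\sigma$. A *betting monitor* of level $\alpha$ is one for which some test supermartingale satisfies $M_\tau\ge1/\alpha$ whenever $\tau<\infty$.

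This class contains GBJ's Algorithm 1 and the first alarm of their e-BH procedure, Algorithm 2. In both cases, take $M$ to be the appropriately weighted average of their wealth processes. It also contains their mixture, plug-in and screening variants.

**Theorem 2.3.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $n$. Fix a $\delta$-mixed profile $p$. With probability at least $1-e^{-\gamma n}$ over the game:*

1. *$\mathbb P^1_p$ is within total variation distance $e^{-\gamma n}$ of a mixture of totally mixed Nash equilibria.*
2. *Every betting monitor of level $\alpha$, even one that depends on the game and on $p$, satisfies*
$$\mathbb P_p(\tau\le t)\le\alpha+t\,e^{-\gamma n}\qquad\text{for all }t.$$

The proofs for this section are in Appendix D.

Exponential time is also sufficient. The variables $\mathbb E_p[g_i(a_{-i})]$ are independent centered Gaussians of variance at least $2^{-n}$. With high probability, some deviation therefore gains at least $\delta^2 2^{-n/2}/n$, and Theorem 2.7 of GBJ bounds their expected detection time by $O(n^32^n)$ for fixed $\alpha$ and $\delta$. The best betting monitor thus takes $e^{\Theta(n)}$ rounds.

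**Access to payoffs.** GBJ's monitor reads only $n$ pairs of payoffs per round. This is a second, separate obstacle. Say that a *query* $(i,a_{-i})$ returns $u_i(0,a_{-i})$ and $u_i(1,a_{-i})$.

**Proposition 2.4.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $n$. Suppose a monitor accesses the game only through adaptive queries and has level $\alpha$ for every game with payoffs in $[0,1]$. In the random game, under any fixed $\delta$-mixed profile, the probability that it raises an alarm having made at most $N$ queries is at most $\alpha+(N+1)e^{-\gamma n}$.*

## 3. Monitoring Random Games with the Full Payoff Table

A fast monitor must therefore give up round-by-round betting and read exponentially many payoffs. We now show that these two changes are enough.

### 3.1 Sequential testing via plug-in incentives

Define the *normalized incentive* of player $i$ by
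$$F_i(p):=\frac{\mathbb E_p[g_i(a_{-i})]}{\prod_{j\ne i}\sqrt{p_j^2+(1-p_j)^2}}.$$
For fixed $p$, these are $n$ independent standard Gaussians. At an equilibrium, $F_i$ vanishes for every player who mixes. The detection time will be governed by
$$K(p):=\sum_{i=1}^n\kappa(p_i),\qquad \kappa(x):=\frac{x(1-x)}{\big(x^2+(1-x)^2\big)^2}.$$
Since $x(1-x)\le\kappa(x)\le1$, a $\delta$-mixed profile has $\delta^2n/2\le K(p)\le n$.

Let $\hat p$ be the vector of empirical frequencies after $t$ rounds. Informally, the squared correlation between $F_i(\hat p)$ and $F_i(p)$ is about $e^{-K(p)/t}$. If $p$ is a totally mixed equilibrium, that share of the variance is missing, so $\sum_iF_i(\hat p)^2$ falls short of $n$ by about $ne^{-K(p)/t}$. This shortfall exceeds the noise level $\sqrt n$ once $t>2K(p)/\log n$. The monitor raises an alarm if the shortfall should be visible and is absent.

> **Algorithm 1: Plug-in monitor**
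>
> Input: the payoff table. Set $L=\log n$ and $h=\lceil n/L^2\rceil$.
>
> For $t=h,2h,\dots,\lceil3L\rceil h$, compute $\hat p$ and $I=\{i:0<\hat p_i<1\}$. Raise an alarm and stop if all of the following hold:
>
> - (A) $|I|\ge n/2$;
> - (B) $K(\hat p)/t\le L/2-6\log L$;
> - (C) $\sum_{i\in I}\big(F_i(\hat p)^2-1\big)\ge-L\sqrt n$.

Each check takes $O(n2^n)$ arithmetic operations, which is linear in the size of the game. No equilibrium is computed.

**False alarm control.** The main difficulty is that the shortfall must occur at *every* equilibrium, and the expected number of equilibria is superexponential in $n$.

**Theorem 3.1.** *For all large $n$, with probability at least $1-e^{-n}$ over the game, Algorithm 1 has level $n^{-1/3}$ for that game.*

**Detection time under the alternative.**

**Theorem 3.2.** *Fix $\delta,\varepsilon\in(0,1)$. Uniformly over $\delta$-mixed profiles $p$, with probability $1-o(1)$ over the game and the play, Algorithm 1 satisfies*
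$$\tau\le(2+\varepsilon)\,\frac{K(p)}{\log n}.$$

*Remark 3.3.* Switching the algorithm off on the exceptional games of Theorem 3.1 gives a monitor that has level $n^{-1/3}$ for every game and still satisfies Theorem 3.2. We do not claim that those games can be recognized efficiently. The monitor can also be run alongside GBJ's test, with the two levels added, to retain their guarantees.

### 3.2 A matching lower bound

A *box* is a product of $n$ subintervals of $[0,1]$.

**Theorem 3.4.** *Fix $\delta,\varepsilon\in(0,1)$. Let $B$ be a box whose sides all have length at least $\delta$, and draw $p$ uniformly from $B$. With probability $1-o(1)$ over the game, every monitor of level $\alpha$ for that game satisfies*
$$\mathbb P\Big(\tau\le(2-\varepsilon)\,\frac{K(p)}{\log n}\Big)\le\alpha+o(1).$$
*The displayed probability is over $p$ and the play. The monitor may depend on the game and on $B$. The $o(1)$ terms depend only on $n$, $\delta$ and $\varepsilon$.*

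By Chebyshev's inequality, such a $p$ is $\delta'$-mixed with high probability, for some $\delta'$ depending only on $\delta$. Theorem 3.2 therefore matches this bound, even against monitors that are told every $p_i$ to within a small constant.

**Corollary 3.5.** *Fix $\alpha,\varepsilon\in(0,1)$ and draw $p$ uniformly from $[0,1]^n$, independently of the random game. Algorithm 1 raises an alarm by round $(1+\varepsilon)n/\log n$ with probability $1-o(1)$. Any monitor of level $\alpha$ does so by round $(1-\varepsilon)n/\log n$ with probability at most $\alpha+o(1)$. For betting monitors, the latter bound persists until round $e^{cn}$, for an absolute constant $c>0$.*

The proofs for this section are in Appendix E.

## 4. Discussion

In a random two-action game, the detection time of GBJ can be improved from exponential to order $n/\log n$, and no further. None of the betting monitors achieves a subexponential time. Betting remains valid when the players draw a new equilibrium in every round, and Theorem 2.3 shows that any monitor with this robustness is exponentially slow.

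**Limitations and future work.** The results are asymptotic, and the constants in Algorithm 1 are chosen for the proof, not for practical values of $n$. They concern exact equilibrium: the alternatives have exponentially small gains from deviating, so we do not improve the known bounds for a fixed gain $\eta$. Theorem 3.4 does not cover a monitor that is told $p$ exactly. We have not treated larger action sets or other payoff distributions. We also leave open the best exponent in Theorem 2.3, and whether GBJ's bets attain it.

## References

- Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- Babichenko, Y., Barman, S. and Peretz, R. Empirical distribution of equilibrium play and its testing application. *Math. Oper. Res.*, 2017.
- Capitaine, A., Scheid, A., Boursier, E., Durmus, A. and Jordan, M. I. Test-then-punish: A statistical approach to repeated games. arXiv:2603.05619, 2026.
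- Degenne, R. and Serré, G. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- Gauthier, E., Bach, F. and Jordan, M. I. Anytime detection of strategic deviations in multi-agent systems. *ICML*, 2026. arXiv:2601.05427.
- Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- McKelvey, R. D. and McLennan, A. The maximal number of regular totally mixed Nash equilibria. *J. Econ. Theory*, 1997.
- McLennan, A. The expected number of Nash equilibria of a normal form game. *Econometrica*, 2005.
- Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. M. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.
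- Subag, E. Concentration for the zero set of large random polynomial systems. Preprint, 2023.
- Wschebor, M. On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots. *J. Complexity*, 2005.
- Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A. Further Related Work

Evaluating incentives at the product of the empirical marginals is due to Babichenko et al. (2017). Algorithm 1 differs in comparing their sum of squares with its chance value, at a sample size where each incentive is dominated by noise. Capitaine et al. (2026) use sequential tests in repeated games to enforce a prescribed profile, whereas our null contains all equilibria. Etessami and Yannakakis (2010) construct games in which a profile with tiny regret is far from every exact equilibrium.

That test supermartingales are automatically valid for a convexified null, and can lose power as a result, was shown by Ramdas et al. (2022). Degenne and Serré (2026) compare single-observation rates with optimal sequential rates for a fixed testing problem. In our setting convexification does not remove all power: a product distribution in the convex hull of the Nash equilibria is a correlated equilibrium, and hence is Nash. The new point in Theorem 2.3 is how close to this hull a typical profile lies.

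The random game model and the first moment formula (2) below are due to McLennan (2005). The derangement number in Lemma C.1 also appears in McKelvey and McLennan (1997). Second moments of root counts in growing dimension were studied for other polynomial ensembles by Wschebor (2005) and Subag (2023). Lemma C.3 follows the soft covering method of Wyner (1975) and Han and Verdú (1993), with the dependent set of equilibria in place of a random codebook.

## Appendix B. Background on Gaussian Fields

Besides the inequalities of Ville, Hoeffding and McDiarmid, we use three standard facts.

**Fact B.1 (Kac–Rice formula; Azaïs and Wschebor, 2009, Chapter 6).** Let $O\subset\mathbb R^d$ be open, let $g$ be a finite-dimensional standard Gaussian vector, and let $Y(x)=A(x)g\in\mathbb R^{d'}$ with $A$ smooth. Suppose each $Y(x)$ is nondegenerate, with density $\varphi_x$. If $d'>d$, then $Y$ almost surely has no zero. If $d'=d$, then for Borel $f\ge0$,
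$$\mathbb E\sum_{x:\,Y(x)=0}f(x,g)=\int_O\mathbb E\big[\,|\det Y'(x)|\,f(x,g)\,\big|\,Y(x)=0\big]\,\varphi_x(0)\,dx.$$
The usual statement has bounded continuous weights. It extends to Borel weights because both sides define measures in $(x,g)$.

**Fact B.2 (Gebelein's inequality for even functions).** Let $(X,X')$ be jointly Gaussian and centered. Suppose every linear functional of $X$ has correlation at most $r$ with every linear functional of $X'$. For even square-integrable functions $f,f'$,
$$\operatorname{Cov}\big(f(X),f'(X')\big)\le r^2\big(\mathbb Ef(X)^2\;\mathbb Ef'(X')^2\big)^{1/2}.$$
Indeed, in canonical coordinates Mehler's formula damps Hermite terms of degree $k$ by a factor of at most $r^k$, and even functions have no terms of degree one.

**Fact B.3 (Laurent and Massart, 2000, Lemma 1).** If $Y\sim\mathcal N(0,\Sigma)$, then for $x>0$,
$$\mathbb P\big(\|Y\|^2-\operatorname{tr}\Sigma>2\|\Sigma\|_F\sqrt x+2\|\Sigma\|_{\rm op}\,x\big)\le e^{-x}.$$

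## Appendix C. Equilibria of a Random Game

Throughout, $n$ is large and constants $C$ may change from line to line.

### C.1 Angular coordinates and the first moment

Let $\vartheta(x)=\pi/4+\arctan(2x-1)$. Then $(\cos\vartheta(x),\sin\vartheta(x))$ is proportional to $(1-x,x)$, and
$$\vartheta'(x)=\frac1{x^2+(1-x)^2}\in[1,2],\qquad\kappa(x)=x(1-x)\,\vartheta'(x)^2.$$
We identify a profile $p$ with $\theta=(\vartheta(p_j))_j\in[0,\pi/2]^n$. In these coordinates,
$$F_i(\theta)=\Big\langle g_i,\bigotimes_{j\ne i}(\cos\theta_j,\sin\theta_j)\Big\rangle.$$
The fields $F_1,\dots,F_n$ are independent and stationary, with
$$\operatorname{Cov}\big(F_i(\theta),F_i(\theta')\big)=\rho_i(\theta-\theta'),\qquad\rho_i(\Delta):=\prod_{j\ne i}\cos\Delta_j.\tag1$$
The totally mixed equilibria form the zero set $Z$ of $F$ in $(0,\pi/2)^n$.

Differentiating in $\theta_j$ replaces one tensor factor by an orthogonal unit vector. Hence the Jacobian $J(\theta)$ is independent of $F(\theta)$, has zero diagonal, and has i.i.d. standard Gaussian entries elsewhere. By Fact B.1, $Z$ has constant intensity
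$$\omega=(2\pi)^{-n/2}\,\mathbb E|\det J|.\tag2$$

**Lemma C.1.**

1. *Let $X,X'$ be square matrices with independent centered Gaussian rows, whose covariances satisfy $\Sigma_i\preceq\Sigma_i'$. Then $\mathbb E|\det X|^s\le\mathbb E|\det X'|^s$ for $s\ge1$.*
2. *We have $\mathbb E(\det J)^2\le n!$. For every $q>1$ there is $C_q$ with $n!\le C_q\,n^q\,(\mathbb E|\det J|)^2$. In particular, $\omega^{-1}\le(C/n)^{n/2}$.*

*Proof.* For part 1, obtain $X'$ by adding independent centered Gaussian vectors to the rows of $X$. Multilinearity gives $\mathbb E[\det X'\mid X]=\det X$, and Jensen's inequality applies.

For part 2, let $D=|\det J|/\sqrt{n!}$. Expanding the determinant shows that $\mathbb E(\det J)^2$ is the number of derangements of $n$ objects, so $1/3\le\mathbb ED^2\le1$. The squared determinant of a full standard Gaussian matrix is a product of independent $\chi^2_1,\dots,\chi_n^2$ variables. Part 1 therefore gives
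$$\mathbb ED^{2q}\le\prod_{k=1}^n\mathbb E\big(\chi_k^2/k\big)^q=\prod_{k=1}^n\Big(1+\frac{q(q-1)}k+O_q(k^{-2})\Big)\le C_q\,n^{q(q-1)}.$$
Hölder's inequality gives $(\mathbb ED^2)^{2q-1}\le(\mathbb ED)^{2q-2}\,\mathbb ED^{2q}$. Hence $(\mathbb ED)^2\ge n^{-q}/C_q$. ∎

### C.2 Pair correlations

Almost surely, no two points of $Z$ differ in exactly one coordinate $i$. To see this, write $F_j=A_j\cos\theta_i+A_j'\sin\theta_i$ for $j\ne i$. Two such points force $A_j=A_j'=0$ for all $j\ne i$. These are $2(n-1)$ nondegenerate Gaussian equations in $n-1$ unknowns, so Fact B.1 excludes them.

If $\Delta=\theta-\theta'\in(-\pi/2,\pi/2)^n$ has at least two nonzero coordinates, then $(F(\theta),F(\theta'))$ is nondegenerate. By Fact B.1, ordered pairs of distinct points of $Z$ have intensity $\omega^2\Gamma(\Delta)$, where
$$\Gamma(\Delta)=\frac{\mathbb E\big[\,|\det J(\theta)\det J(\theta')|\;\big|\;F(\theta)=F(\theta')=0\big]}{(\mathbb E|\det J|)^2}\prod_{i=1}^n\big(1-\rho_i(\Delta)^2\big)^{-1/2}.\tag3$$

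**Lemma C.2.** *Write $d=\|\Delta\|$.*

1. *There is an absolute constant $R_0\ge1$ such that, for $q>1$ and $d^2\ge R_0$,*
$$\Gamma(\Delta)\le\exp\big(12\,ne^{-d^2}\big)\big(1+C_q\,n^qd^4e^{-d^2}\big).$$
2. *For every $R\ge1$, we have $\int_{d^2\le R}\Gamma(\Delta)\,d\Delta\le(C_R/n)^{n/2}$.*

*Proof.* Put $d_i^2=d^2-\Delta_i^2$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,
$$\rho_i^2\le e^{-d_i^2}\le12\,e^{-d^2}.$$
Under the conditioning in (3), the Jacobians remain centered Gaussian, rows belonging to different players remain independent, and the covariance of each row can only decrease.

*Part 1.* For large $R_0$, the inequality $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$ bounds the product in (3) by $\exp(12ne^{-d^2})$.

Fix $i$. The vector formed by $F_i(\theta)$ and its $n-1$ nonzero partial derivatives is standard Gaussian, and so is the corresponding vector at $\theta'$. Their cross-covariance matrix has all diagonal entries equal to $\rho_i$. Up to sign, each other entry is the product in (1) with one or two cosines replaced by sines. Such an entry is bounded by $C|\Delta_j|e^{-d^2/2}$ or $C|\Delta_j\Delta_l|e^{-d^2/2}$, respectively. Bounding the off-diagonal part in Frobenius norm, the cross-covariance has operator norm at most
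$$\beta:=Cd^2e^{-d^2/2}.$$
Choose $R_0$ so that $\beta\le1/2$.

The joint covariance of the two vectors has spectrum in $[1-\beta,1+\beta]$. The same holds for the conditional covariance of the two gradients, since its inverse is a principal submatrix of the inverse joint covariance. Correlations between linear functionals of the two gradients are therefore at most $\beta/(1-\beta)\le2\beta$. By independence across players, this bound also holds for the two Jacobians.

The function $|\det|$ is even. Fact B.2 and Lemma C.1 thus bound the numerator in (3) by
$$(\mathbb E|\det J|)^2+4\beta^2n!\le(\mathbb E|\det J|)^2\big(1+C_q\,n^q\beta^2\big).$$

*Part 2.* Let $v=\Delta/d$. By (1), $\operatorname{Var}(\partial_v^2F_i)$ is the fourth moment of $\sum_{j\ne i}\pm v_j$ with independent uniform signs, so it is at most 3. Taylor's formula with integral remainder gives
$$\operatorname{Var}\Big(\partial_vF_i(\theta)-\frac{F_i(\theta)-F_i(\theta')}d\Big)\le\frac34d^2.$$
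The conditional covariance $\Sigma_i$ of row $i$ of $J(\theta)$ therefore satisfies $v^\top\Sigma_iv\le d^2$ and $\Sigma_i\preceq \mathrm{Id}$. Consequently,
$$\Sigma_i\preceq2\big(d^2vv^\top+\mathrm{Id}-vv^\top\big).$$
The same holds at $\theta'$. Lemma C.1 and Cauchy–Schwarz bound the numerator in (3) by $2^nd^2\,n!$.

For $d^2\le R$ we have $1-\rho_i^2\ge d_i^2/(1+R)$. Moreover, all but at most one index satisfy $d_i^2\ge d^2/2$. Hence
$$\Gamma(\Delta)\le C_R^n\,d^{2-n}\sum_{i=1}^n(1-v_i^2)^{-1/2}.$$
Integrate in polar coordinates. The radial integral equals $R/2$. Each angular integral equals
$$|S^{n-2}|\int_0^\pi\sin^{n-3}y\,dy\le(C/n)^{n/2}.\qquad∎$$

### C.3 Imitating play by a mixture of equilibria

Let $B=\prod_jB_j$ be a box, and let $\mu_t$ be the law of $t$ rounds of play when $p$ is uniform on $B$. Let $\operatorname{dist}_t(B)$ be the total variation distance from $\mu_t$ to the convex hull of $\{\mathbb P^t_\sigma:\sigma\in Z\}$, with value 1 if $Z$ is empty. By (2), $Z$ is almost surely finite.

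Draw a history $x\sim\mu_t$, and let $f_x=\prod_jf_{x,j}$ be the posterior density of the profile in angular coordinates. Given $x$, draw $\theta,\theta'$ independently from $f_x$ and set $\Delta=\theta-\theta'$. The coordinates of $\Delta$ are independent.

We first bound their densities. Let $b(k;y)$ be the $\mathrm{Bin}(t,y)$ mass function. The prior density of $\theta_j$ is at most $1/|B_j|$, and $f_{x,j}$ depends only on player $j$'s count $k$. Applying Bayes' formula to one of the two factors in $f_{x,j}^2$ gives
$$\mathbb E_x\int f_{x,j}^2\le\frac1{|B_j|}\sum_{k=0}^t\max_yb(k;y)\le\frac{C\sqrt t}{|B_j|}.\tag4$$
The last step uses Stirling's bound $\max_yb(k;y)\le\sqrt{t/(k(t-k))}$ for $0<k<t$. By Cauchy–Schwarz, the left side of (4) bounds the density of $\Delta_j$.

**Lemma C.3.** *Fix $\delta,c>0$ and $q>1$. Suppose that $B$ has volume at least $\delta^n$, that $1\le t\le2n/\log n$, and that*
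$$\mathbb P(\|\Delta\|^2<s)\le e^{-cn}\quad\text{for some }s\ge\log n.$$
*Then for large $n$,*
$$\big(\mathbb E\operatorname{dist}_t(B)\big)^2\le Cn^qs^2e^{-s}+e^{-c'n},$$
*where $C$, $c'>0$ and the required size of $n$ depend only on $\delta,c,q$.*

*Proof.* Let $w$ be the prior density in angular coordinates. Define
$$\hat\mu:=\frac1\omega\sum_{\theta\in Z}w(\theta)\,\mathbb P_\theta^t,\qquad Y_x:=\frac{\hat\mu(x)}{\mu_t(x)}=\frac1\omega\sum_{\theta\in Z}f_x(\theta).$$
If $\hat\mu\ne0$, normalizing it to a probability measure at most doubles its $\ell_1$ distance from $\mu_t$. Thus in all cases $\operatorname{dist}_t(B)\le\|\hat\mu-\mu_t\|_1=\mathbb E_x|Y_x-1|$.

By (2), $Y_x$ has mean one over the game. Cauchy–Schwarz and (3) give
$$\big(\mathbb E\operatorname{dist}_t(B)\big)^2\le\mathbb E_x\operatorname{Var}(Y_x)=\frac1\omega\,\mathbb E_x\int f_x^2+\mathbb E\big[\Gamma(\Delta)-1\big].$$
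By (4), both $\mathbb E_x\int f_x^2$ and the density of $\Delta$ are at most $(Ct)^{n/2}$. The first term is therefore at most $(Ct/n)^{n/2}\le e^{-n}$.

For the second term, choose a constant $R\ge R_0$ with $12e^{-R}\le c/2$, and apply Lemma C.2 in three ranges.

- The range $\|\Delta\|^2\le R$ contributes at most $(Ct)^{n/2}(C_R/n)^{n/2}\le e^{-n}$.
- The range $R<\|\Delta\|^2<s$ contributes at most $e^{-cn}\cdot Cn^qe^{cn/2}$.
- For $\|\Delta\|^2\ge s$, we have $\Gamma-1\le Cn^qs^2e^{-s}$. Here we use $ne^{-s}\le1$ and the fact that $y^2e^{-y}$ decreases for $y\ge2$.

Adding these bounds proves the lemma. ∎

## Appendix D. Proofs for Section 2

### D.1 Betting monitors

*Proof of Theorem 2.3.* Let $B_j$ be the interval centered at $p_j$ of length $2\min(p_j,1-p_j)$. Then $|B_j|\ge p_j(1-p_j)$, so $B$ has volume at least $\delta^n$. The law of one round is multilinear in the profile, so $\mu_1=\mathbb P^1_p$.

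At least $n/2$ sides have length at least $\delta^2$. For each of them, the middle expression in (4), with $t=1$, bounds the density of $\Delta_j$ by $2/\delta^2$. Hence $\mathbb P(|\Delta_j|\ge\delta^2/8)\ge1/2$. By Hoeffding's inequality, at least $n/8$ coordinates satisfy $|\Delta_j|\ge\delta^2/8$, except with probability $e^{-n/16}$.

Apply Lemma C.3 with $q=2$ and $s=\delta^4n/512$. It gives $\mathbb E\operatorname{dist}_1(B)\le e^{-2\gamma n}$ for some $\gamma=\gamma(\delta)>0$. Markov's inequality proves part 1.

Let $\bar\sigma$ be the mixture from part 1, and let $M$ be a test supermartingale. Totally mixed equilibria give every history positive probability. Each of them therefore satisfies
$$\mathbb E_{\mathbf a\sim\sigma}\,M_{t+1}(x,\mathbf a)\le M_t(x)\quad\text{at every history }x.$$
Averaging over $\sigma$ shows that $M$ is a supermartingale under i.i.d. play from $\bar\sigma$. By Ville's inequality, the alarm probability under this play is at most $\alpha$. The law of its first $t$ rounds is within $te^{-\gamma n}$ of $\mathbb P_p^t$ in total variation, which proves part 2. ∎

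### D.2 Payoff queries

*Proof of Proposition 2.4.* Each $F_i(p)$ is a linear combination of the entries of $g_i$ whose squared coefficients sum to one. Since $p$ is $\delta$-mixed, each squared coefficient is at most $b:=(1-\delta^4)^{n/2-1}$. We choose $\gamma$ with $2b\le e^{-\gamma n}$ for large $n$, and may then assume $Nb\le1/2$.

Let $\mathbb P_1$ be the law of the random game, and let $\mathbb P_0$ be that law conditioned on $F(p)=0$. In both cases, play is drawn from $p$ independently of the game. Under $\mathbb P_0$, the profile $p$ is an equilibrium and the payoffs have mean $1/2$ and variance at most $1/(2n^2)$. The alarm probability under $\mathbb P_0$ is thus at most $\alpha+e^{-\Omega(n^2)}$.

Condition on the play and the monitor's randomness, and halt the monitor if it attempts an $(N+1)$st query. The sum of each queried pair of payoffs is independent of $g$, so only the differences are informative. Let $m_i$ be the revealed part of $F_i(p)$, and let $s_i\le1/2$ be the sum of the revealed squared coefficients. By Bayes' formula, the likelihood ratio of the transcript is
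$$\frac{d\mathbb P_0}{d\mathbb P_1}=\prod_i(1-s_i)^{-1/2}\exp\Big(-\frac{m_i^2}{2(1-s_i)}\Big)\ge1-\sum_im_i^2.$$
Under $\mathbb P_1$, each $m_i$ evolves as a martingale along the queries, so $\mathbb E_1\sum_im_i^2=\mathbb E_1\sum_is_i\le Nb$. The two alarm probabilities therefore differ by at most $Nb$. ∎

## Appendix E. Proofs for Section 3

### E.1 False alarm control

*Proof of Theorem 3.1.* Fix a check time $t$, so that $t\ge n/L^2$, and a profile $\sigma\in[0,1]^n$ with angles $\theta$. Let $V=\{i:0<\sigma_i<1\}$. We consider only histories in the support of $\mathbb P_\sigma^t$, for which $I\subseteq V$. By (A), we may assume $|V|\ge n/2$. Put $z_j=\vartheta(\hat p_j)-\theta_j$. All estimates below are uniform in $\sigma$ and $t$.

**Step 1: Regular histories.** Call a history *regular* if
$$\|z\|^2\le L/2-6\log L+1\qquad\text{and}\qquad\|z\|_\infty\le L^2/\sqrt n.$$
By Hoeffding's inequality, the second condition fails with probability at most $2ne^{-L^2/2}$.

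Taylor expansion of $\vartheta$ and the moment bounds $\mathbb E|\hat p_j-\sigma_j|^k=O_k(t^{-k/2})$ give
$$\mathbb Ez_j=O(t^{-1}),\qquad\mathbb Ez_j^2=\kappa(\sigma_j)/t+O(t^{-3/2}),\qquad\mathbb Ez_j^4=O(t^{-2}).$$
The function $\kappa$ is bounded and Lipschitz. So $\|z\|^2-K(\hat p)/t$ is a sum of independent terms with total mean $O(nt^{-3/2})=o(1)$ and total variance $O(nt^{-2})=O(L^4/n)$. Chebyshev's inequality yields
$$\mathbb P_\sigma\big(\text{(B) holds and the history is not regular}\big)=O(L^4/n).\tag5$$

Let $E$ be the set of regular histories that satisfy (A) and (C). Call $\sigma$ *bad* for the game at time $t$ if $\mathbb P_\sigma(E)>n^{-1/2}$. We will show that bad equilibria are unlikely to exist.

**Step 2: Nearly orthogonal histories.** Call two regular histories *separated* if $|\langle z,z'\rangle|\le L^3/\sqrt n$.

Fix a regular $z'$ and draw $z$ under $\mathbb P_\sigma$. The mean of $\langle z,z'\rangle$ has absolute value $O(\sqrt{nL}/t)=o(L^3/\sqrt n)$. Changing one action of player $j$ changes the inner product by at most $2|z'_j|/t$. The squares of these $nt$ bounds sum to at most $4L^3/n$. McDiarmid's inequality gives
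$$\mathbb P_\sigma\big(|\langle z,z'\rangle|>L^3/\sqrt n\big)\le2e^{-L^3/8}.$$

Suppose $\sigma$ is bad, and draw $n$ independent histories from $\mathbb P_\sigma^t(\cdot\mid E)$. Some pair fails to be separated with probability at most $2n^3e^{-L^3/8}\le1/2$. Hence, for every game,
$$\mathbf 1\{\sigma\text{ is bad}\}\le2n^{n/2}\;(\mathbb P^t_\sigma)^{\otimes n}\big(\text{all $n$ histories lie in $E$ and are pairwise separated}\big).\tag6$$

**Step 3: Averaging over the game.** Fix $n$ regular, pairwise separated histories satisfying (A), with associated vectors $z^l$ and sets $I^l$. None of these conditions involves the game. Condition the game on $F_i(\theta)=0$ for all $i\in V$.

For $i\in V$, the vectors $(F_i(\theta+z^l))_{l\le n}$ are then independent centered Gaussians, with covariances
$$\Sigma_i(l,k)=\rho_i(z^l-z^k)-\rho_i(z^l)\rho_i(z^k).$$
We have $|\cos y-e^{-y^2/2}|\le Cy^4$ for real $y$. Comparing products factor by factor gives
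$$\rho_i(y)=e^{-\|y\|^2/2}+O(L^8/n)\qquad\text{when }\|y\|_\infty\le2L^2/\sqrt n.$$
Regularity and separation now imply, for $k\ne l$,
$$\Sigma_i(l,l)=1-e^{-\|z^l\|^2}+O(L^8/n)\le1-\frac{L^6}{3\sqrt n},$$
$$|\Sigma_i(l,k)|\le\big|e^{\langle z^l,z^k\rangle}-1\big|+O(L^8/n)\le\frac{2L^3}{\sqrt n}.$$
In particular, $\|\Sigma_i\|_{\rm op}\le\|\Sigma_i\|_F\le3L^3\sqrt n$.

Consider
$$W:=\sum_{l=1}^n\sum_{i\in I^l}\big(F_i(\theta+z^l)^2-1\big).$$
It has at least $n^2/2$ terms, so $\mathbb EW\le-L^6n^{3/2}/6$. The covariance of the Gaussians in this sum is a principal submatrix of $\bigoplus_{i\in V}\Sigma_i$. Its Frobenius norm is at most $3L^3n$ and its operator norm is at most $3L^3\sqrt n$. Fact B.3 with $x=nL^2$ shows that, except with probability $e^{-nL^2}$,
$$W\le\big(-L^6/6+6L^4+6L^5\big)n^{3/2}<-Ln^{3/2}.$$
If all $n$ histories satisfied (C), we would have $W\ge-Ln^{3/2}$. Taking expectations in (6) therefore gives
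$$\mathbb P\big(\sigma\text{ is bad}\;\big|\;F_i(\theta)=0\text{ for all }i\in V\big)\le2n^{n/2}e^{-nL^2}.\tag7$$

**Step 4: All equilibria at once.** Every equilibrium lies in one of the $3^n$ relatively open faces of the cube. On a face with free coordinates $V$, it is a zero of $(F_i)_{i\in V}$. Apply Fact B.1 on each face with $|V|\ge n/2$, using the weight $\mathbf 1\{\sigma\text{ is bad}\}$.

The Jacobian determinant has conditional second moment at most $n!$. The volume of the face times the density at zero is $(\pi/2)^{|V|}(2\pi)^{-|V|/2}\le1$. By Cauchy–Schwarz and (7), the expected number of bad equilibria, summed over all check times, is at most
$$\lceil3L\rceil\,3^n\sqrt{n!}\,\big(2n^{n/2}e^{-nL^2}\big)^{1/2}\le e^{-n}.$$
If there are none, then by (5) every equilibrium triggers an alarm with probability at most
$$\lceil3L\rceil\big(n^{-1/2}+O(L^4/n)\big)\le n^{-1/3}.\qquad∎$$

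### E.2 Detection time under the alternative

*Proof of Theorem 3.2.* Let $t$ be the first check time that is at least $(2+\varepsilon/2)K(p)/L$. It exists because $K(p)\le n$. It is at most $(2+\varepsilon)K(p)/L$ for large $n$, because $K(p)\ge\delta^2n/2$ and $h=o(n/L)$.

By Hoeffding's inequality, $\|\hat p-p\|_\infty\le n^{-1/4}$ with probability $1-o(1)$. On this event, (A) holds and $K(\hat p)=(1+o(1))K(p)$, which gives (B).

The play is independent of the game. Given the play, the sum in (C) has the law of $\chi^2_{|I|}-|I|$. By Chebyshev's inequality, (C) fails with probability at most $2/L^2$. ∎

### E.3 The lower bound

*Proof of Theorem 3.4.* Let $\bar K=\mathbb EK(p)$, which lies between $c(\delta)n$ and $n$. Put
$$t=\big\lfloor(2-\varepsilon/2)\,\bar K/\log n\big\rfloor.$$
We verify the hypothesis of Lemma C.3.

In coordinate $j$, two posterior draws can be generated as follows. Draw $y$ uniformly from $B_j$, then $k\sim\mathrm{Bin}(t,y)$, then $y'$ from the $\mathrm{Beta}(k+1,t-k+1)$ law conditioned on $B_j$.

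Suppose $y$ stays at least a fixed distance from the endpoints of $B_j$. Then the probability of the conditioning event tends to one. The normal approximations of the binomial and beta laws show that $\sqrt t(k/t-y)$ and $\sqrt t(y'-k/t)$ are asymptotically independent $\mathcal N(0,y(1-y))$ variables, uniformly over such $y$. By the delta method, $\sqrt t\,\Delta_j$ is asymptotically $\mathcal N(0,2\kappa(y))$ given $y$.

The neighborhoods of the endpoints can be given arbitrarily small prior mass, because $|B_j|\ge\delta$. Thus for every $\zeta>0$ there is $A$ such that, for large $n$ and all $j$,
$$\mathbb E\min(t\Delta_j^2,A)\ge2\,\mathbb E\kappa(p_j)-\zeta.$$
By Hoeffding's inequality, $t\|\Delta\|^2\ge2\bar K-2\zeta n$ except with probability $e^{-2\zeta^2n/A^2}$. Take $\zeta=\varepsilon c(\delta)/8$. Outside this exceptional event,
$$\|\Delta\|^2\ge\frac{2-\varepsilon/4}{2-\varepsilon/2}\,\log n\ge(1+\varepsilon/8)\log n.$$
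Lemma C.3 with $s=(1+\varepsilon/8)\log n$ and $q=1+\varepsilon/16$ gives $\mathbb E\operatorname{dist}_t(B)=o(1)$. By Markov's inequality, $\operatorname{dist}_t(B)=o(1)$ with probability $1-o(1)$ over the game.

Fix such a game. A monitor of level $\alpha$ raises an alarm by round $t$ with probability at most $\alpha$ under every mixture of the laws $\mathbb P^t_\sigma$, $\sigma\in Z$. Under $\mu_t$, it therefore does so with probability at most $\alpha+o(1)$.

Finally, $K(p)/\bar K\to1$ in probability by Hoeffding's inequality. Hence $(2-\varepsilon)K(p)/\log n\le t$ with probability $1-o(1)$, which completes the proof. ∎

*Proof of Corollary 3.5.* With $y=2x-1$,
$$\kappa(x)=\frac{1-y^2}{(1+y^2)^2}=\frac{d}{dy}\,\frac y{1+y^2},$$
so $\int_0^1\kappa(x)\,dx=1/2$. With probability tending to one, a uniformly random profile thus has $K(p)=(\frac12+o(1))n$ and is $\frac18$-mixed. The three claims follow from Theorem 3.2, Theorem 3.4 with $B=[0,1]^n$, and Theorem 2.3 with $c=\gamma/2$. ∎
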